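# Design-by-design minimax estimation with wavelet mixed effect models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Gaussian regression on an arbitrary design in $[0,1]^d$, with squared error summed over the design points. For balls of $B^\alpha_{p,p}$ with $p\ge2$ and $\beta=\alpha-d/p$ positive and noninteger, we determine the minimax risk of each design, up to constants independent of the design. We then compare it with the risk of the optimally tuned best linear unbiased predictor in the wavelet mixed effect model of order $s$. The worst ratio over designs is bounded if and only if $s=\beta+d/2$ and $p\ge4$. For this $s$ and $2\le p<4$ its exact order is $(\log n)^{(4-p)/(3p)}$, and for any other $s$ it is at least a power of $n$. Whenever the minimax risk is a small fraction of $n\sigma^2$, generalized cross-validation over the order and the smoothing parameter, limited to $n/2$ degrees of freedom, attains it up to a constant factor and an unavoidable additive term $\sigma^2\log\log n$. For $p<4$ this uses truncated predictors as well. For Hölder balls of noninteger order we also obtain the minimax integrated risk under every design distribution.

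*AMS subject classifications:* 62G08; 62C20; 62J07

*Keywords:* Wavelets; Besov spaces; BLUP; Irregular designs; Generalized cross-validation

## 1. Introduction and problem statement

We observe
$$Y_i=f(t_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $n\ge3$, the $\varepsilon_i$ are independent $N(0,1)$ variables and the $t_i$ lie in $\Omega=[0,1]^d$. Nothing is assumed about the design. Its points may repeat, form clusters at many scales or lie on a thin set. We write $\mu=\sum_i\delta_{t_i}$ and use the loss
$$\|\hat f-f\|_\mu^2=\sum_i(\hat f(t_i)-f(t_i))^2 .$$

For $d=1$, Angelini, De Canditiis and Leblanc [1] estimate $f$ by penalizing a wavelet norm of real order $s>1/2$. They identify the solution as the best linear unbiased predictor (BLUP) in a mixed effect model. Their rate theorem concerns a fast approximation of it, on designs generated by a smooth density bounded away from zero and infinity. In practice they tune by generalized cross-validation (GCV).

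The BLUP itself makes sense on any design. We ask whether it does as well as any estimator can *on the design actually used*. The classical rate $n^{-2\alpha/(2\alpha+d)}$ does not answer this question, because it describes only the least favourable design.

We consider balls of $B^\alpha_{p,p}$ with $p\ge2$ and $\beta=\alpha-d/p$ positive and noninteger, and obtain three results.

1. The minimax risk of every design is equivalent to an explicit packing functional, with no logarithmic gap (Theorem 3.1).
2. The optimally tuned BLUP attains this risk, up to a constant valid for all designs, exactly when $s=\beta+d/2$ and $p\ge4$ (Theorem 4.1). The same holds for smoothing splines and Matérn kriging. A wrong order costs a power of $n$ on some designs, so the noninteger orders of [1] are needed.
3. GCV over both the order and the smoothing parameter adapts to the class on every design, without knowledge of $\sigma$ (Theorem 5.2). The criterion is limited to $n/2$ degrees of freedom, the minimax risk must be a small fraction of $n\sigma^2$, and truncated predictors are added for $p<4$. Adaptation costs an additive $\sigma^2\log\log n$, which no estimator can avoid on all designs (Proposition 5.1).

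For $p=2$ the sampled class is an ellipsoid. Its minimax risk is then known in terms of the eigenvalues of the kernel matrix, and is attained up to a constant by spectral truncation [11,24]. For general ellipsoids ridge regression can be much worse than truncation [8]. For $p>2$ this reduction is not available.

Pairing Hölder regularity $\beta$ with a kernel of order $\beta+d/2$ is known to give the classical rate; see van der Vaart and van Zanten [27] and, recently, Hou and Li [18]. Faster rates have been obtained under bounds on the dimension of the design [17]. In dimension one, Gaïffas [15] and Schmidt-Hieber and Zamolodtchikov [22] obtain rates that follow the local mass of a design density, under regularity or doubling conditions. Silverman [23] observed that the order of a spline determines how its bandwidth reacts to the design density, which is the heuristic behind our second result.

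The optimality theorem of Li [20] for the GCV criterion of Craven and Wahba [7] assumes a condition on the eigenvalues of the design. Later results [16,21] also rest on spectral or distributional assumptions. Oracle inequalities for other selection rules appear in [2,3,19], and our treatment of the stochastic terms follows Kneip's use of ordering [19]. Choosing the order of a spline by GCV was proposed by Wahba and Wendelberger [30].

Our main tool compresses a wavelet series around $k$ given points into $\mathcal O(k)$ terms, however many scales separate the points. It combines the adaptive partitions of Birman and Solomyak [4] with the cluster counting used in [5,12].

Section 2 fixes the notation. Section 3 gives the minimax risk, Section 4 the efficiency of the BLUP and Section 5 the results on cross-validation. All proofs are in Appendix A.

## 2. Wavelets, Besov spaces and the predictor

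The letters $c,C$ denote positive constants that never depend on $n$, the design, $\sigma$ or the radius of the class. We write $a\asymp b$ for $ca\le b\le Ca$.

### 2.1. Besov spaces

Fix a compactly supported orthonormal tensor product wavelet basis on $\mathbb R^d$, of class $C^L$, where $L$ exceeds every smoothness index below by at least two. Let $\omega_\nu$ run through the scaling functions of level $0$ and the wavelets $\psi(2^j\cdot-k)$, $j\ge0$, whose supports $S_\nu$ meet $\Omega$. Put $\ell_\nu=2^{-j}$. For $\beta>0$ and a bounded sequence $c$, set
$$f_c=\sum_\nu c_\nu\ell_\nu^\beta\omega_\nu .$$
If $\alpha=\beta+d/p$, then
$$\|f\|_{\alpha,p}=\inf\{\|c\|_p: f=f_c\text{ on }\Omega\}$$
is an equivalent norm on $B^\alpha_{p,p}(\Omega)$ [25]. The case $p=2$ gives the Sobolev space $H^\alpha$. The case $p=\infty$, $\beta\notin\mathbb N$, gives the Hölder space $C^\beta$.

We use two standard facts. Their constants are uniform for $\beta$ in a compact subset of $(0,\infty)$.

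**(B1)** An *atom* at $(z,r)$, $0<r\le1$, is a function supported in $B(z,Cr)$ whose derivatives of order $k\le L$ are bounded by $Cr^{\beta-k}$. Let $a_i$ be atoms at $(z_i,r_i)$. Suppose that, for every $(z,r)$, at most $C$ indices satisfy $r\le r_i<2r$ and $|z_i-z|\le r$. Then $\|\sum_i b_ia_i\|_{\beta+d/p,\,p}\le C\|b\|_p$ for $2\le p\le\infty$ [14,25].

**(B2)** On a ball of radius $r\le1$, the function $f_c$ is within $C\|c\|_\infty r^\beta$ of a polynomial of degree at most $\lfloor\beta\rfloor$. To see this, expand the terms with $\ell_\nu\ge r$ by Taylor's formula and drop the others.

### 2.2. Sobolev kernels and the mixed model

A *Sobolev kernel of order* $s>d/2$ is the reproducing kernel $K$ of $H^s(\Omega)$ for an equivalent Hilbert norm $\|\cdot\|_K$. Let $\mathscr H_0$ be a space of fixed effects, of finite dimension $m_0$, that contains the constants. The predictor is $\hat f_\lambda=\hat h+\hat g$, where $(\hat h,\hat g)$ minimizes
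$$\sum_i(Y_i-h(t_i)-g(t_i))^2+\lambda\|g\|_K^2,\qquad h\in\mathscr H_0,\ g\in H^s.\tag{2}$$

The main example uses smooth orthonormal wavelets on the interval [6], or their tensor products, with $\mathscr H_0=V_J$ and
$$K_s(t,t')=\sum_k\varphi_{J,k}(t)\varphi_{J,k}(t')+\sum_{j\ge J}2^{-2js}\sum_k\psi_{j,k}(t)\psi_{j,k}(t').\tag{3}$$
Then $\hat f_\lambda$ is the BLUP when the random wavelet coefficients have variances $b\,2^{-2js}$ and $\lambda=\sigma^2/b$ [1, Theorem 4.2]. Our $\lambda$ is the $n\lambda$ of [1]. By interpolation, the equivalence constants of (3) are uniform for $s$ in a compact interval below the regularity of the wavelets. Smoothing splines [29] and Matérn kriging with a polynomial trend are further examples.

Let $\Sigma=(K(t_i,t_j))$, and let $\Pi$ project $\mathbb R^n$ onto the orthogonal complement of the sampled fixed effects. We identify functions with their vectors of sampled values. The fitted values are $A_\lambda Y$, where $W_\lambda=I-A_\lambda=\lambda\Pi(\Pi\Sigma\Pi+\lambda I)^{-1}\Pi$ and
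$$v^TW_\lambda v=\min_{h,g}\{\|v-h-g\|_\mu^2+\lambda\|g\|_K^2\}.\tag{4}$$
The eigenvalues of $A_\lambda$ are $\kappa_i/(\kappa_i+\lambda)$, with $\kappa_1\ge\dots\ge\kappa_n\ge0$. Here $\kappa_i=\infty$ on the sampled fixed effects, and the remaining $\kappa_i$ are the eigenvalues of $\Pi\Sigma\Pi$ on the range of $\Pi$. We put $\kappa_i=0$ for $i>n$.

The *truncated predictor* $A^\flat_\lambda Y$ is the orthogonal projection of $Y$ onto the eigenvectors with $\kappa_i>\lambda$.

## 3. The minimax risk of a design

Unless stated otherwise, we assume
$$2\le p\le\infty,\qquad \beta=\alpha-d/p>0,\qquad \beta\notin\mathbb N.\tag{5}$$
The class and its minimax risk are
$$\mathscr F=\mathscr F(\alpha,p,R)=\{h+g: h\in\mathscr H_0,\ \|g\|_{\alpha,p}\le R\},\qquad \mathscr R^*=\inf_{\hat f}\sup_{f\in\mathscr F}\mathbb E\|\hat f-f\|_\mu^2 .$$
The infimum is over all estimators, which may use the design, the class and $\sigma$.

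**Definition 3.1.** A *packing* is a family of closed balls $B=B(z,r)$, with $z\in\Omega$ and $0<r\le1$, whose doubles $B(z,2r)$ are disjoint. For a finite measure $\mu$ on $\Omega$, put $x(B)=\mu(B)r^{2\beta}$ and
$$\Psi(\mu)=\sigma^2+\sup\sum_B\min\{\sigma^2,\ a_B^2\,x(B)\}.$$
The supremum is over all finite packings and all $(a_B)$ with $\|a\|_p\le R$.

**Theorem 3.1.** *Under* (5), $\mathscr R^*\asymp\Psi(\mu)$, *uniformly over $n$, all designs and all $R,\sigma>0$. The upper bound is attained by a truncated predictor of order $\beta+d/2$.*

**Remark 3.1.** Use $\min(1,u)\le u^{d/(2\alpha+d)}$, Hölder's inequality and $\sum_B r^d\le C$. This gives
$$\Psi(\mu)\le\sigma^2+C\sigma^2(nR^2/\sigma^2)^{d/(2\alpha+d)},\tag{6}$$
so the classical rate holds on every design.

To state the main lemma, let $Z\subset\Omega$ have $k\ge1$ points and put $\rho(t)=\operatorname{dist}(t,Z)$. For $y\in\Omega\setminus Z$ let $r(y)=\rho(y)/(10\sqrt d)$. Take a maximal set of points $y$ for which the balls $B(y,r(y)/4)$ are disjoint. The *Whitney balls* $B(y,r(y))$ then cover $\Omega\setminus Z$. Partition $\Omega\setminus Z$ into Borel cells $U$, one inside each Whitney ball $B_U$.

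On $B_U$ the function $\rho$ is comparable to the radius. By comparison of volumes, a ball of radius $Cr$ meets $\mathcal O(1)$ Whitney balls of radius comparable to $r$. Hence the Whitney balls split into $C$ packings, and at most $Ck$ of them have radius in any given range $[r,2r)$. Write $x_U=x(B_U)$.

**Lemma 3.1.** *Let $\beta>0$ be noninteger and let $\mu$ be a finite measure on $\Omega$. There are numbers $\Delta_\nu\ge0$ and a linear map $G$ on bounded sequences, of rank at most $Ck$, such that for $2\le p\le\infty$ and $1\le q\le\infty$,*
$$\|Gc\|_{\beta+d/2,\,2}\le Ck^{1/2-1/p}\|c\|_p,\qquad \|f_c-Gc\|_\mu^2\le\sum_\nu\Delta_\nu c_\nu^2,\qquad \|\Delta\|_q\le C\|(x_U)\|_q .$$

Both results are proved in Section A.1.

## 4. Efficiency of the mixed model approach

For a Sobolev kernel of order $s$, consider the worst ratio between the risk of the optimally tuned predictor and the minimax risk:
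$$\mathscr E_n=\sup_{t_1,\dots,t_n}\ \sup_{R,\sigma>0}\ \frac{\inf_\lambda\sup_{f\in\mathscr F}\mathbb E\|\hat f_\lambda-f\|_\mu^2}{\mathscr R^*}.$$
Put $\theta=\frac13(4/p-1)_+$.

**Theorem 4.1.** *Assume* (5).

(i) *If $s=\beta+d/2$, then $\mathscr E_n\asymp(\log n)^\theta$. For $p=\infty$ the upper bound holds with $\lambda=\sigma^2/R^2$, whatever the design.*

(ii) *If $s\ne\beta+d/2$, then $\mathscr E_n\ge cn^a$ for some $a>0$.*

*In particular, $\mathscr E_n$ is bounded if and only if $s=\beta+d/2$ and $p\ge4$. Both lower bounds hold already with $R=\sigma$.*

**Remark 4.1.** Remark 4.1 of [1] notes that the trajectories of the mixed model are rougher than the functions of $H^s$. For noninteger $s-d/2$, Theorem 4.1 shows which regularity governs the predictor. It is optimal on all designs over the Hölder ball of order $s-d/2$, the critical regularity of the trajectories. Over the ball of $H^s$, which defines its penalty, it can lose a factor $(\log n)^{1/3}$.

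Now let the $t_i$ be independent with an arbitrary law $P$ on $\Omega$, and independent of the noise. Define $\tilde f(t)$ as the value fitted at $t$ by (2) after the fictitious observation $(t,0)$ has been added to the data. This device comes from sequential prediction [13,28].

**Theorem 4.2.** *Let $p=\infty$, let $\beta>0$ be noninteger, and suppose $nR^2\ge\sigma^2$. Take $s=\beta+d/2$ and $\lambda=\sigma^2/R^2$. For every $P$, with suprema over $\|f\|_{\beta,\infty}\le R$,*
$$c\,\frac{\Psi(nP)}n\le\inf_{\hat f}\sup_f\mathbb E\!\int(\hat f-f)^2dP\le\sup_f\mathbb E\!\int(\tilde f-f)^2dP\le C\Big(1+\frac{R^2}{\sigma^2}\Big)\frac{\Psi(nP)}n .$$
*The constants do not depend on $P$.*

Thus, for fixed $R/\sigma$, one estimator is minimax up to a constant under all design distributions. Section A.2 contains the proofs.

## 5. Cross-validated solution

Fix $d/2<s_0<s_1$. Take $M$ Sobolev kernels with orders in $[s_0,s_1]$ and a common bound on their equivalence constants. Let $\mathscr A$ be the closure of the set of all their matrices $A_\lambda$, $\lambda>0$, with or without the truncations $A^\flat_\lambda$. Define
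$$\hat A\in\arg\min\{V(A):A\in\mathscr A,\ \operatorname{tr}A\le n/2\},\qquad V(A)=\frac{\|Y-AY\|^2}{(1-\operatorname{tr}A/n)^2}.\tag{7}$$

The next theorem needs no smoothness of $f$, and it allows $s-d/2$ to be an integer.

**Theorem 5.1.** *For each $\delta>0$ there are $c_\delta,C_\delta>0$ with the following property. Take any design and any $f$, and put $r_*=\min_{A\in\mathscr A}\mathbb E\|AY-f\|^2$. If $r_*+\sigma^2\log(eM)\le c_\delta n\sigma^2$, then*
$$\mathbb E\|\hat AY-f\|^2\le(1+\delta)r_*+C_\delta\sigma^2\log(eM).$$

We apply (7) to the wavelet kernels (3), with $s$ in the grid
$$\{s_1-i/\log n: i=0,1,\dots\}\cap[s_0,s_1].$$
Call the result $\hat f_{\rm GCV}$ when only the BLUPs compete, and $\hat f^\flat_{\rm GCV}$ when the truncations are included. Neither estimator uses $\alpha$, $p$, $R$ or $\sigma$.

**Theorem 5.2.** *Assume* (5) *and $\beta+d/2\in[s_0,s_1]$. For every design and all $R,\sigma$ such that $\mathscr R^*\le cn\sigma^2$,*
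$$\sup_{f\in\mathscr F}\mathbb E\|\hat f^\flat_{\rm GCV}-f\|_\mu^2\le C(\mathscr R^*+\sigma^2\log\log n).$$
*If $p\ge4$, the same bound holds for $\hat f_{\rm GCV}$.*

By (6), for fixed $R/\sigma$ the condition on $\mathscr R^*$ holds on all designs once $n$ is large.

**Proposition 5.1.** *For every large $n$ there are a design and a finite family of Hölder classes covered by Theorem 5.2 with the following properties. Each class has minimax risk at most $C\sigma^2$. Every estimator has maximal risk at least $c\sigma^2\log\log n$ over one of them.*

These results are proved in Section A.3.

## 6. Conclusions

On irregular designs the order of the mixed model cannot be compensated for by the smoothing parameter. Under (5), optimality on all designs forces $s=\alpha-d/p+d/2$. Cross-validation over the real orders of [1] performs as well as this choice, under the conditions of Theorem 5.2.

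We have not treated integer values of $\alpha-d/p$, where the geometric sums in the proof of Lemma 3.1 diverge. Nor have we treated $p<2$, where linear estimators already fail on regular designs [10]. Apart from Theorem 4.2, the results concern the error at the design points.

## Appendix A

By scaling we take $\sigma=1$. Fix a smooth function $0\le\chi\le1$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$, and put $\chi_{z,r}=\chi((\cdot-z)/r)$. The *bumps* $\phi_B=r^\beta\chi_{z,r}$ of a packing have disjoint supports, satisfy (B1), and obey $\|\phi_B\|_\mu^2\ge x(B)$.

### A.1. Proofs of the results in Section 3

**Proof of Lemma 3.1.** Put $u_\nu=\ell_\nu^\beta\omega_\nu$, $m=\lfloor\beta\rfloor$ and $\eta=\min(\beta-m,m+1-\beta)>0$. Fix $\Lambda\ge4$ with $\operatorname{diam}S_\nu\le(\Lambda-2)\ell_\nu$.

*Step 1: three kinds of indices.* Call $\nu$ *far* if $\operatorname{dist}(S_\nu,Z)>\ell_\nu$. Otherwise choose $z\in Z$ within $\ell_\nu$ of $S_\nu$, and put $\Gamma_\nu=Z\cap B(z,5\Lambda\ell_\nu)$. Call $\nu$ *branching* if $\operatorname{diam}\Gamma_\nu>\ell_\nu$.

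Group the remaining indices into *chains* $\mathscr C_\Gamma$ according to the value $\Gamma$ of $\Gamma_\nu$, and fix $z_\Gamma\in\Gamma$. For $\nu\in\mathscr C_\Gamma$,
$$\operatorname{diam}\Gamma\le\ell_\nu,\qquad S_\nu\subset B(z_\Gamma,\Lambda\ell_\nu),\qquad\operatorname{dist}(\Gamma,Z\setminus\Gamma)\ge4\Lambda\ell_\nu.\tag{A.1}$$
So a chain has $\mathcal O(1)$ members at each level. Since $\operatorname{dist}(\Gamma,Z\setminus\Gamma)>\operatorname{diam}\Gamma$, any two of the sets $\Gamma$ are nested or disjoint. There are therefore at most $2k$ chains.

There are also at most $Ck$ branching indices. To see this, enumerate $Z$ so that each $z_i$ maximizes the distance $d_i$ to its predecessors, with $d_1=\infty$. The points with $d_i>\ell/3$ form an $\ell/3$-net of $Z$. If $\nu$ is branching and $\ell=\ell_\nu$, then $B(z,6\Lambda\ell)$ contains two points of this net. The later one, $z_i$, satisfies $\ell/3<d_i\le12\Lambda\ell$. A given $i$ arises in this way from only $\mathcal O(1)$ indices $\nu$.

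*Step 2: the map $G$.* For a chain, let $\ell^+$ and $\ell^-$ be the supremum and infimum of its $\ell_\nu$. If $\ell^-=0$, then $\Gamma$ is a single point. Put
$$\chi^+=\chi_{z_\Gamma,\Lambda\ell^+},\qquad\chi^-=\chi_{z_\Gamma,2\ell^-},$$
with $\chi^-=0$ if $\ell^-=0$. Let $\pi_\nu$ be the Taylor polynomial of degree $m$ of $u_\nu$ at $z_\Gamma$. Define $Gc=\sum c_\nu g_\nu$, where
$$g_\nu=\begin{cases}0,&\nu\text{ far},\\ u_\nu,&\nu\text{ branching},\\ \chi^+\pi_\nu+\chi^-(u_\nu-\pi_\nu),&\nu\in\mathscr C_\Gamma.\end{cases}$$

If $\ell^->0$, every $u_\nu$ of the chain is a combination of scaling functions of scale $\ell^-/2$. Only $\mathcal O(1)$ of these meet the support of $\chi^-$. Each chain thus contributes $\mathcal O(1)$ dimensions, and $\operatorname{rank}G\le Ck$.

The coefficients of degree $i\le m$ of $\pi_\nu$ are $\mathcal O(\ell_\nu^{\beta-i})$. Hence $\chi^+\pi_\nu$ is $(\ell_\nu/\ell^+)^\eta$ times an atom at $(z_\Gamma,\ell^+)$. On the support of $\chi^-$, the derivatives of order $i\le L$ of $u_\nu-\pi_\nu$ are $\mathcal O(\ell_\nu^{\beta-m-1}(\ell^-)^{m+1-i})$. Hence $\chi^-(u_\nu-\pi_\nu)$ is $(\ell^-/\ell_\nu)^\eta$ times an atom at $(z_\Gamma,\ell^-)$.

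Summing the geometric series, a chain contributes $\sup_{\mathscr C_\Gamma}|c_\nu|$ times a sum of at most two atoms. These have the scale and location of a largest and a smallest member of the chain. Chains are disjoint, so (B1) applies:
$$\|Gc\|^2_{\beta+d/2,\,2}\le C\sum_{\nu\text{ branching}}c_\nu^2+C\sum_\Gamma\sup_{\mathscr C_\Gamma}c_\nu^2\le Ck^{1-2/p}\|c\|_p^2 .$$

*Step 3: the remainder.* Put $e_\nu=u_\nu-g_\nu$. In a chain, $e_\nu=(\chi^+-\chi^-)(u_\nu-\pi_\nu)$. By (A.1) and the definition of far indices, every $e_\nu$ vanishes on $Z$. For $t\notin Z$ let $H(t,\nu)=|e_\nu(t)|/\rho(t)^\beta$. We claim that
$$\sup_t\sum_\nu H(t,\nu)\le C,\qquad\sup_\nu\sum_U\sup_{t\in U}H(t,\nu)\le C.\tag{A.2}$$

If $\nu$ is far and $t\in S_\nu$, then $\rho(t)>\ell_\nu$ and $H(t,\nu)\le C(\ell_\nu/\rho(t))^\beta$. Moreover $S_\nu$ meets $\mathcal O(1)$ cells. This proves (A.2) for the far indices.

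Let $\nu\in\mathscr C_\Gamma$, suppose $e_\nu(t)\ne0$, and put $r=|t-z_\Gamma|$. Then $2\ell^-\le r\le2\Lambda\ell^+$, and (A.1) gives $r/2\le\rho(t)\le r$. Use Taylor's remainder when $r\le\ell_\nu$, and the bound on the coefficients of $\pi_\nu$ when $r>\ell_\nu$. This yields
$$H(t,\nu)\le C\min(r/\ell_\nu,\ \ell_\nu/r)^\eta .$$
Each dyadic range of $r$ involves $\mathcal O(1)$ cells, which proves the second bound in (A.2).

Each chain contributes $\mathcal O(1)$ to the first sum in (A.2). A chain that contributes at $t$ satisfies
$$|z_\Gamma-t|\le2\rho(t),\qquad\operatorname{diam}\Gamma\le\rho(t),\qquad\operatorname{dist}(\Gamma,Z\setminus\Gamma)\ge2\rho(t).$$
The points $z_\Gamma$ of distinct such chains are therefore at least $2\rho(t)$ apart and lie in $B(t,2\rho(t))$. There are $\mathcal O(1)$ of them, and (A.2) follows.

By the Cauchy–Schwarz inequality, $|f_c-Gc|^2(t)\le C\rho(t)^{2\beta}\sum_\nu H(t,\nu)c_\nu^2$. We may thus take
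$$\Delta_\nu=C\sum_Ux_U\bar H(U,\nu),$$
where $\bar H(U,\nu)$ is the $\mu$-average of $H(\cdot,\nu)$ over $U$, or $0$ if $\mu(U)=0$. By (A.2), the matrix $\bar H$ has bounded row and column sums. Schur's test gives $\|\Delta\|_q\le C\|(x_U)\|_q$. $\square$

From now on put
$$N=\Psi(\mu)\ge1,\qquad\lambda_*=(2N)^{2/p}/R^2,\qquad1/q=1-2/p .$$
Call a ball *heavy* if $x(B)\ge\lambda_*$.

**Lemma A.1.** *Let $\mu$ be any finite measure on $\Omega$. A packing contains at most $N$ heavy balls. There is a set $Z$ of at most $2N$ points for which*
$$x_U<\lambda_*\ \text{ for all }U,\qquad\|(x_U)\|_q\le C\lambda_*N^{1/q}.$$
*For this $Z$ and $\|c\|_p\le2R$,*
$$\|f_c-Gc\|_\mu^2+\lambda_*\|Gc\|^2_{\beta+d/2,\,2}\le CN.\tag{A.3}$$

**Proof.** Put $y_B=\min(1,x(B)/\lambda_*)$, with the convention $y^\infty=\mathbf 1\{y=1\}$. We claim that $\sum y_B^q\le N$ for every packing.

Otherwise some finite subfamily has $N\le\sum y_B^q\le2N$. On it take $a_B^2=R^2(2N)^{-2/p}y_B^{q-1}$. Then $\|a\|_p\le R$: for $2<p<\infty$ this follows from $(q-1)p/2=q$, and the endpoints are immediate. Also $\min(1,a_B^2x(B))\ge y_B^q$. Hence $\Psi(\mu)\ge1+N$, a contradiction. The claim gives the first assertion.

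The radii of heavy balls are bounded away from zero. Choose heavy balls successively so that they form a packing, each with radius at most twice the infimum then available. The process stops after at most $N$ steps. Let $Z$ consist of their centres and the origin.

If $B(y,r)$ is heavy, its double meets the double of a chosen ball of radius at most $2r$. So $\rho(y)\le6r$, and no Whitney ball is heavy. Applying the claim to the $C$ packings of Whitney balls gives the bound on $\|(x_U)\|_q$.

Finally, by Lemma 3.1 and Hölder's inequality, both terms in (A.3) are at most $C\lambda_*N^{1-2/p}R^2\le CN$. $\square$

**Lemma A.2.** *For any design and any Sobolev kernel of order $\beta+d/2$, there is $i_0\le CN$ such that*
$$\sup_{f\in\mathscr F}f^TW_{\lambda_*}f\le CN,\qquad\kappa_{i_0+1}\le C\lambda_*,\qquad\sum_{i>i_0}\kappa_i^2\le C\lambda_*^2N(\log n)^{3\theta}.\tag{A.4}$$
*These three bounds imply that the maximal risk over $\mathscr F$ is at most $CN$ for $A^\flat_{C\lambda_*}Y$, and at most $CN(\log n)^\theta$ for $A_\lambda Y$ with $\lambda=\lambda_*(\log n)^\theta$.*

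**Proof.** The first bound follows from (4) and (A.3).

Let $X=(u_\nu(t_i))_{i,\nu}$ and $E=(e_\nu(t_i))_{i,\nu}$. Since $v^T\Sigma v=\sup_{\|g\|_K\le1}(v^Tg)^2$, we have $\Sigma\le CXX^T$. The matrix $X-E$ has rank at most $\operatorname{rank}G$, and $E^TE\le\operatorname{diag}(\Delta)$. Put $i_0=m_0+\operatorname{rank}G$. By the min-max principle,
$$\kappa_{i_0+i}\le C\,\mathrm{sv}_i(E)^2\le C\Delta_i^*,\tag{A.5}$$
where $\mathrm{sv}_i$ is the $i$th singular value and $\Delta^*$ is the decreasing rearrangement of $\Delta$. This gives the second bound. It also reduces the third to
$$\sum_Uy_U^2\le CN(\log n)^{3\theta},\qquad y_U=x_U/\lambda_*<1 .$$

If $p\ge4$, then $q\le2$ and Lemma A.1 suffices. Let $p<4$. A Whitney ball that contains a design point has $r^{2\beta}<\lambda_*$. Those with $r^{2\beta}\le\lambda_*/n$ contribute at most $\sum_U\mu(B_U)/n\le C$. The others occupy $\mathcal O(\log n)$ dyadic ranges, so there are at most $CN\log n$ of them. By Hölder's inequality they contribute at most
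$$CN^{2/q}(N\log n)^{1-2/q}=CN(\log n)^{4/p-1}.$$
This proves (A.4).

For $u\ge1$ we have $W_{u\lambda}^2\le W_{u\lambda}\le uW_\lambda$. Also $I-A_\lambda^\flat\le2W_\lambda$. So $A^\flat_{C\lambda_*}$ has squared bias at most $CN$ and rank at most $i_0$. The risk of $A_{u\lambda_*}Y$ is at most
$$CN\{u+u^{-2}(\log n)^{3\theta}\},$$
and we take $u=(\log n)^\theta$. $\square$

**Proof of Theorem 3.1.** Lemma A.2 gives the upper bound.

Since $\mathscr F$ contains all constants, $\mathscr R^*\ge1$. Take a finite packing and $\|a\|_p\le R$. By (B1), $\mathscr F$ contains every sum $\sum b_B\phi_B$ with $|b_B|\le c|a_B|$. The sampled bumps are orthogonal, so these sums form a hyperrectangle in $\mathbb R^n$. A hyperrectangle with half-sides $\tau_B$ has minimax risk at least $c\sum\min(1,\tau_B^2)$ [11]. Hence $\mathscr R^*\ge c\sum\min(1,a_B^2x(B))$. $\square$

### A.2. Proofs of the results in Section 4

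Let $K$ have any order $s>d/2$. Put $\gamma=s-d/2$, let $\mathbf e$ be the first coordinate vector, and set $M_0=m_0+\lfloor\gamma\rfloor+2$.

A *probe* of scale $r\le1/M_0$ and multiplicity $m$ consists of the sites $z+ir\mathbf e$, $1\le i\le M_0$. Each site occurs $m$ times in the design, and all other design points are at distance at least $r$ from the sites.

**Lemma A.3.** (a) *If a packing has $M$ balls with $\mu(B)r^{2\gamma}\ge\tau>0$, then $\kappa_M\ge c\tau$.*

(b) *If the design contains a probe and $\lambda\ge mr^{2\gamma}$, then $\sup_{f\in\mathscr F}\|W_\lambda f\|^2\ge cR^2mr^{2\beta}$.*

**Proof.** (a) The sampled functions $r^\gamma\chi_{z,r}$ span a space of dimension $M$. On it, (4) and (B1) give $v^TW_\lambda v\le C(\lambda/\tau)\|v\|^2$. Thus $\lambda/(\kappa_M+\lambda)\le C\lambda/\tau$. Let $\lambda\to0$.

(b) Choose a unit vector $b\in\mathbb R^{M_0}$ orthogonal to the values at the sites of $\mathscr H_0$ and of the polynomials of degree at most $\lfloor\gamma\rfloor$. This is possible because the sites are collinear. The function
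$$f=cRr^\beta\sum_i b_i\chi_{z+ir\mathbf e,\,r/5}$$
belongs to $\mathscr F$. It satisfies $\Pi f=f$ and $\|f\|_\mu^2=c^2R^2mr^{2\beta}$.

By (B2), $|\sum_i b_ig(z+ir\mathbf e)|\le Cr^\gamma\|g\|_K$. Hence $f^T\Sigma f\le Cmr^{2\gamma}\|f\|_\mu^2$. Jensen's inequality now gives
$$\|W_\lambda f\|\ge\frac{f^TW_\lambda f}{\|f\|_\mu}\ge\frac{\lambda}{\lambda+Cmr^{2\gamma}}\|f\|_\mu\ge c\|f\|_\mu.\qquad\square$$

**Proof of Theorem 4.1.** The upper bound follows from Lemma A.2 and Theorem 3.1. For $p=\infty$ we have $\lambda_*=1/R^2$.

Since $\mathscr E_n\ge1$, it remains to prove (i) for $p<4$, and (ii), for large $n$. Take $R=1$. In both constructions the unused observations are placed at $\mathbf e$.

(i) Here $\gamma=\beta$. Let $M=\lfloor c\log n\rfloor$ and $\tau=M^{2/p-1}$. For $M<j\le2M$, place $\lceil\tau4^{\beta j}\rceil$ observations at $2^{-j}\mathbf e$. Add a probe with $z=\mathbf e/2$, scale $1/(8M_0)$ and multiplicity $m=\lceil M^\theta\rceil$. For small $c$ this uses at most $n$ observations.

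Apply Lemma 3.1 with $Z$ consisting of $0$, $\mathbf e$ and the probe sites. Only $\mathcal O(M)$ Whitney balls contain design points, and each has $x_U\le C\tau$. So $\|(x_U)\|_q\le C\tau M^{1-2/p}=C$. Least squares on $\mathscr H_0+\operatorname{range}G$ then shows that $\mathscr R^*\le C$.

If $\lambda\ge m$, Lemma A.3(b) gives a maximal squared bias of at least $cM^\theta$. If $\lambda<m$, Lemma A.3(a) gives $\kappa_M\ge c\tau$. The variance is then at least
$$cM(\tau/m)^2\ge cM^{4/p-1-2\theta}=cM^\theta .$$

(ii) Here $\gamma\ne\beta$. For a large integer $M$, define $r_1,r_2,\tau$ by
$$\max(r_1,r_2)=M^{-2-1/\beta},\qquad(r_1/r_2)^{2(\beta-\gamma)}=M^{2+2\beta},\qquad\tau=Mr_1^{2(\gamma-\beta)}.$$
Put $m_i=\lceil\tau r_i^{-2\gamma}\rceil$. The two numbers being rounded are $Mr_1^{-2\beta}$ and $M^{-1-2\beta}r_2^{-2\beta}$, and both exceed $1$. Thus
$$\tau\le m_ir_i^{2\gamma}\le2\tau,\qquad m_1r_1^{2\beta}\ge M,\qquad Mm_2(Mr_2)^{2\beta}\le2.\tag{A.6}$$

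Use a probe with $z=0$, scale $r_1$ and multiplicity $m_1$. Add a block of $M$ sites $\mathbf e/2+ir_2\mathbf e$, each repeated $m_2$ times. This takes at most $M^C$ observations, so we may choose $M=\lfloor n^{1/C}\rfloor$.

Regress on $\mathscr H_0$, the indicators of $\mathbf e$ and of the probe sites, and the polynomials of degree at most $\lfloor\beta\rfloor$ restricted to the block. By (B2) and (A.6) this estimator has bounded risk, so $\mathscr R^*\le C$. By Lemma A.3, the predictor has maximal squared bias at least $cM$ if $\lambda\ge2\tau$, and variance at least $cM$ otherwise. $\square$

**Proof of Theorem 4.2.** Put $\mu=nP$, and take $Z$ and $G$ from Lemma A.1. Here $q=1$ and $\lambda=\lambda_*$.

Add an independent observation $(t_0,Y_0)$, and let $A=I-W$ be the smoother on all $n+1$ points. Then $\tilde f(t_0)=(AY)_0-A_{00}Y_0$. By exchangeability and $\|f\|_\infty\le CR$,
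$$(n+1)\,\mathbb E(\tilde f(t_0)-f(t_0))^2\le2\,\mathbb E\|AY-f\|^2+2\,\mathbb E\sum_iA_{ii}^2Y_i^2\le2\,\mathbb E f^TWf+C(1+R^2)\,\mathbb E\operatorname{tr}A .$$
The map $G$ is not random, so (4) and (A.3) give $\mathbb Ef^TWf\le CN$. The first inequality in (A.5) holds on the random sample. Hence
$$\mathbb E\operatorname{tr}A\le i_0+\frac C\lambda\sum_\nu\|e_\nu\|_\mu^2\le i_0+\frac C\lambda\|\Delta\|_1\le CN .$$
This proves the upper bound.

For the lower bound, take a finite packing of balls of positive mass. Consider the functions $\sum_B\pm b_B\phi_B$ with $b_B=c\min(R,1/\|\phi_B\|_\mu)$. They lie in the Hölder ball, and changing one sign gives a bounded Kullback–Leibler divergence. Assouad's lemma [26, Theorem 2.12] bounds the minimax risk below by $(c/n)\sum\min(1,R^2x(B))$, and hence by $c(N-1)/n$.

Finally, some ball of radius $1$ has $P(B)\ge c$. Since $nR^2\ge1$, this gives $N-1\ge c$, and so $N-1\ge c'N$. $\square$

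### A.3. Proofs of the results in Section 5

For $A\in\mathscr A$ write $W=I-A$, $T=\operatorname{tr}A$ and $D=\operatorname{tr}A^2$. Note that $1\le D\le T\le n$.

**Lemma A.4.** *On every design, $T\le CD\log(en/D)$ for all $A\in\mathscr A$.*

**Proof.** This is clear for projections. Let $A=A_\lambda$, $\gamma=s-d/2$ and $X=(\ell_\nu^\gamma\omega_\nu(t_i))$, so that $\Sigma\le CXX^T$.

Partition $\Omega$ into dyadic cubes at each level $j$. Give a cube $Q$ the weight $\mu(Q)4^{-j\gamma}$, and call it *full* if its weight is at least $\lambda$. Apart from boundedly many coarse levels, the full cubes of one level are enclosed in balls of comparable size that form $C$ packings. By Lemma A.3(a), each level therefore has at most $CD$ full cubes.

Let $j_0\ge0$ be the first level with $4^{-j_0\gamma}<\lambda$. Level $j_0+l$ has at most $n4^{-l\gamma}$ full cubes. So the number of full cubes of level at least $j_0$ is
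$$F\le\sum_{l\ge0}\min(CD,n4^{-l\gamma})\le CD\log(en/D).$$
At most $CD$ cubes of level $j_0$ contain design points, since their parents are full if $j_0>0$.

The columns of $X$ of level below $j_0$ are combinations of sampled scaling functions of level $j_0$. They have rank at most $CD$. At most $CF$ further columns have a support that meets a full cube of their own level.

The squared norms of the remaining columns sum to at most $C$ times the total weight of the non-full cubes of level at least $j_0$. The children of a cube carry $4^{-\gamma}$ times its weight in total. It therefore suffices, up to a constant, to count the non-full cubes that have level $j_0$ or a full parent. Their weights sum to at most $C\lambda(D+F)$.

The min-max principle and $\kappa/(\kappa+\lambda)\le\min(1,\kappa/\lambda)$ now give $T\le m_0+C(D+F)$. All constants are uniform for $s\in[s_0,s_1]$. $\square$

**Proof of Theorem 5.1.** Let $\delta\le1/10$, and write $r(A)=\|Wf\|^2+D$. By Lemma A.4 there is $x_0\in(0,\delta]$ such that
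$$T\le x_0n\quad\Longrightarrow\quad T^2/n\le\delta D.\tag{A.7}$$
Let $A_*$ attain $r_*$. Taking $c_\delta$ small makes $n$ as large as we wish. By Lemma A.4, it also makes $\operatorname{tr}A_*/n$ as small as we wish.

*Step 1: uniform deviations.* Define
$$\xi_1(A)=\|WY\|^2-\|\varepsilon\|^2+2T-r(A)=2\varepsilon^TW^2f-\varepsilon^T(2A-A^2)\varepsilon+\operatorname{tr}(2A-A^2),$$
$$\xi_2(A)=\|AY-f\|^2-r(A)=-2\varepsilon^TAWf+\varepsilon^TA^2\varepsilon-D .$$
We show that $\Xi=\sup_{A\in\mathscr A}(|\xi_1|+|\xi_2|-\delta r(A))_+$ satisfies
$$\mathbb E\,\Xi\le C_\delta\log(eM).\tag{A.8}$$

The set $\mathscr A$ is a union of at most $2M$ totally ordered families of commuting matrices. Put $\tau(A)=D-\|Wf\|^2$. Within one family,
$$\|A-A'\|_F^2+\|(A-A')f\|^2\le|\tau(A)-\tau(A')|=:d_2(A,A')^2 .$$
Let $d_1=\min(1,d_2)$. Bernstein's inequality for Gaussian quadratic forms gives
$$\mathbb P\{|\xi_i(A)-\xi_i(A')|>C(\sqrt u\,d_2+u\,d_1)\}\le2e^{-u}.$$

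We use [9, Theorem 3.5]. For such a process and $u\ge1$, with probability at least $1-e^{-u}$, the oscillation is at most a constant times
$$\int_0^\infty\sqrt{\log\mathscr N(d_2,\eta)}\,d\eta+\int_0^\infty\log\mathscr N(d_1,\eta)\,d\eta+\sqrt u\,\operatorname{diam}_{d_2}+u\operatorname{diam}_{d_1},$$
where $\mathscr N$ denotes covering numbers.

On $\{r(A)\le m\}$ we have $|\tau|\le m$. The covering numbers are at most $1+2m/\eta^2$ and equal $1$ for $\eta\ge\sqrt{2m}$, so both integrals are $\mathcal O(\sqrt m)$. At any single point of this set, $|\xi_i|\le C(\sqrt{mu}+u)$ with probability at least $1-2e^{-u}$. Hence the same bound holds uniformly on the set, with probability at least $1-3e^{-u}$.

Take $m=2^l$ and $u=v+l+\log(eM)$, and sum over $l\ge0$ and over the families. Since $r(A)\ge1$, we obtain
$$\mathbb P\{\Xi>C_\delta(v+\log(eM))\}\le Ce^{-v},\qquad v\ge0.$$
This proves (A.8).

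*Step 2: large traces are not selected.* We first show that
$$x_0n\le T\le n/2\quad\Longrightarrow\quad n\operatorname{tr}W^2\ge(1+x_0^2)(\operatorname{tr}W)^2.\tag{A.9}$$
This is immediate for projections.

For $A_\lambda$, choose $\lambda_0\ge\lambda$ with $\operatorname{tr}A_{\lambda_0}=x_0n$, which is possible because $m_0<x_0n$. At $\lambda_0$, (A.7) gives
$$n\operatorname{tr}W^2-(\operatorname{tr}W)^2=nD-T^2\ge T^2=x_0^2n^2 .$$
Moreover $\operatorname{tr}W^2/(\operatorname{tr}W)^2=S_2/S_1^2$, where $S_k=\sum_i(\kappa_i+\lambda)^{-k}$. This ratio is nonincreasing in $\lambda$ because $S_2^2\le S_1S_3$. So (A.9) holds at $\lambda$.

For each kernel, let $z_i$ be the coordinates of $Y$ in the eigenbasis, arranged so that the eigenvalues of $W$ decrease. The $z_i^2$ are independent, and each stochastically dominates $\chi_1^2$. Let $\mathscr G$ be the event that
$$\|\varepsilon\|^2\le(1+x_0^2/8)n\qquad\text{and}\qquad\sum_{i\le k}z_i^2\ge k-x_0^2n/8$$
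for all $k\le n$ and all kernels. Chi-square tail bounds give
$$\mathbb P(\mathscr G^c)\le2Mne^{-c'n}\le C_\delta e^{-c'n/2},$$
where $c'$ depends only on $x_0$, provided $c_\delta$ is small.

On $\mathscr G$, summation by parts yields $\|WY\|^2\ge\operatorname{tr}W^2-x_0^2n/8$. By (A.9), $V(A)\ge(1+x_0^2/2)n$ whenever $x_0n\le T\le n/2$. On the other hand, for small $c_\delta$,
$$V(A_*)\le\frac{(\|\varepsilon\|+\sqrt{r_*})^2}{(1-\operatorname{tr}A_*/n)^2}<(1+x_0^2/2)n .$$
Therefore $\operatorname{tr}\hat A\le x_0n$ on $\mathscr G$.

*Step 3: comparison with the oracle.* For $x=T/n\le x_0$,
$$(1-x)^2(V(A)-\|\varepsilon\|^2)=r(A)+\xi_1(A)+(\|\varepsilon\|^2-n)(2x-x^2)-T^2/n .$$
Put $\zeta=(\|\varepsilon\|^2-n)^2/n$, which has mean $2$. The third term on the right is at most $\zeta+T^2/n$ in absolute value. By (A.7), the right side differs from $r(A)$ by at most $3\delta r(A)+\Xi+\zeta$.

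Since $V(\hat A)\le V(A_*)$, on $\mathscr G$ we get
$$\|\hat AY-f\|^2\le(1+\delta)r(\hat A)+\Xi\le(1+C\delta)r_*+C(\Xi+\zeta).$$
In all cases,
$$\|\hat AY-f\|\le V(A_*)^{1/2}+\|\varepsilon\|\le3\|\varepsilon\|+2\sqrt n .$$
By the Cauchy–Schwarz inequality, $\mathscr G^c$ contributes at most $C_\delta$ to the risk. Take expectations, use (A.8) and rename $\delta$. $\square$

**Proof of Theorem 5.2.** Let $s=\beta+d/2$, and choose $s'$ in the grid with $0\le s'-s\le1/\log n$. We transfer (A.4) from $s$ to $s'$.

The first sum in (3) is annihilated by $\Pi$. So we may take
$$\Sigma_s=\sum_{j\ge J}4^{-js}\Sigma^{(j)},\qquad\Sigma^{(j)}\ge0,\qquad\operatorname{tr}\Sigma^{(j)}\le Cn2^{jd}.$$
Define real numbers $j_1,j_2,\lambda'$ by
$$4^{-j_1\beta}=\lambda_*,\qquad4^{-j_2\beta}=\lambda_*/n,\qquad\lambda'=\lambda_*4^{-j_2(s'-s)}.$$
The weight of level $j$ in $\Sigma_{s'}/\lambda'$ is $4^{(j_2-j)(s'-s)}$ times its weight in $\Sigma_s/\lambda_*$. This factor is at least $1$ for $j\le j_2$. It is at most $C$ for $j\ge j_1$, because $j_2-j_1=\mathcal O(\log n)$.

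The levels $j>j_2$ of $\Sigma_s/\lambda_*$ have total trace at most $C$. Hence $\Sigma_s/\lambda_*\le\Sigma_{s'}/\lambda'+CI$, and so
$$W_{s',\lambda'}\le CW_{s,\lambda_*}.$$

Suppose $j_1>J$. Every ball of radius $2^{-j_1}$ centred at a design point is heavy. By Lemma A.1 the design meets at most $CN$ dyadic cubes of level $\lceil j_1\rceil$. The levels $j<j_1$ lie in $V_{\lceil j_1\rceil}$, so they have total rank at most $CN$ on the design. If $j_1\le J$ there are no such levels. In both cases,
$$\Sigma_{s'}/\lambda'\le C\Sigma_s/\lambda_*+\text{(a matrix of rank at most }CN).$$

It follows that (A.4) holds for $(s',\lambda')$, with a larger $i_0\le CN$. By Lemma A.2 and Theorem 3.1, $r_*\le C\mathscr R^*$ for every $f\in\mathscr F$. For $p\ge4$ this holds without truncations.

Finally $M\le C\log n$, and $1\le\mathscr R^*\le cn$ forces $n$ to be large when $c$ is small. Theorem 5.1 therefore applies and gives the result. $\square$

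**Proof of Proposition 5.1.** Choose a nondegenerate interval $[b_0,b_1]\subset[s_0-d/2,\,s_1-d/2]$ that contains no integer. Put
$$M=\lfloor c(\log n)^{1/3}\rfloor,\qquad h=M^2,\qquad\eta=(b_1-b_0)/M,\qquad\beta_i=b_1-i\eta .$$
For $1\le l\le M$, place $m_l=\lceil4^{h(b_1l-\eta l^2/2)}\rceil$ observations at $z_l=2^{-lh}\mathbf e$. For small $c$ this uses at most $n$ observations. Place the rest at $\mathbf e$.

For $1\le i\le M$, let $\mathscr F_i=\mathscr F(\beta_i,\infty,R_i)$ with $R_i^2=4^{-h\eta i^2/2}\log M$. Up to a factor between $1$ and $2$,
$$R_i^2m_l|z_l|^{2\beta_i}=4^{-h\eta(l-i)^2/2}\log M .$$
Since $h\eta=(b_1-b_0)M$, the sum of these numbers over $l\ne i$ is bounded.

Regress on $\mathscr H_0$, the polynomials of degree at most $\lfloor b_1\rfloor$, and the indicators of $z_i$ and $\mathbf e$. Taylor's formula at $0$ shows that this estimator has bounded risk over $\mathscr F_i$, uniformly in $i$.

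By (B1), $\mathscr F_i$ contains $f_i=c_1R_i|z_i|^{\beta_i}\chi_{z_i,|z_i|/5}$ for a small constant $c_1$. The sampled $f_i$ are orthogonal, with squared norms between $c_1^2\log M$ and $2c_1^2\log M$. Their pairwise Kullback–Leibler divergences are at most $2c_1^2\log M$. For small $c_1$, Fano's lemma [26] shows that every estimator has risk at least $c\log M$ at one of the $f_i$. Since $\log M\asymp\log\log n$, the proof is complete. $\square$
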